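# A Priori Excitation: Universal Multisines and Universal Feedback for Bounded Solutions of Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter convergence in adaptive control depends on excitation conditions that are ordinarily assumed when the plant is nonlinear. This paper derives them from the design. For a smooth plant of order $n$ satisfying the accessibility rank condition, $n+1$ sinusoids per input, with rationally independent frequencies, make every analytic regressor with linearly independent columns persistently exciting along every bounded solution. The count is sharp and does not depend on the number of parameters. For analytic systems, the sinusoids can instead be driven by the logarithm of the tracking error, which gives a static feedback of arbitrarily small gain. With this feedback, integral concurrent learning converges exponentially from every nonzero initial tracking error, for fully actuated plants with identifiable analytic regressors and references generated by bounded analytic exosystems.

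**Index Terms.** Adaptive Control, Parameter Estimation, Persistent Excitation

## I. Introduction

Standard adaptive update laws recover the true parameters when the regressor is persistently exciting (PE). For linear plants, this property can be arranged in advance by counting the spectral lines of the input [1] or by checking a rank condition on the input [2], [3]. For nonlinear plants, a sum of sinusoids is commonly added to the control, but it is generally not known how many are needed, or whether a given choice works.

Concurrent learning (CL) [4] uses recorded data to replace PE by excitation over a finite interval. The integral formulation of Parikh, Kamalapurkar, and Dixon [5] also dispenses with state derivatives. Their motivation is that PE cannot be ensured beforehand for nonlinear systems. However, finite excitation is also a hypothesis on the unknown closed-loop trajectory, and recent estimators continue to assume it, e.g., [6]. Regulation without excitation is achieved in [7], where it is remarked that identification often fails only on a null set of initial conditions.

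A priori conditions are available for output-feedback and strict-feedback systems [8], where nonlinearities were found to reduce the number of sinusoids required. They are also available for bilinear systems [9], certain rational systems [10], autonomous signal generators [11], and randomly driven analytic systems in discrete time [12]. Sussmann [13] proved that generic inputs are *universal* for a given analytic system, i.e., they reveal whatever any input can reveal; see also [14]. Sontag and Wang [15] showed that some smooth input is universal for all analytic systems, but that no analytic input is. Nonlinear feedback can restore identifiability of linear plants [16], and generic feedback perturbations can avoid observability singularities of bilinear plants [17]. These results do not give a count of sinusoids that depends only on the order of a general nonlinear plant.

In this paper, such a count is established, together with a counterpart that needs no external signal.

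1. Along bounded solutions of a smooth plant of order $n$ satisfying the accessibility rank condition, $n+1$ rationally independent sinusoids per input give PE of every linearly independent analytic regressor. The number cannot be lowered. A dynamic controller adds at most its own order (Theorem 1).
2. Along bounded solutions of analytic systems, these inputs are universal. So is an explicit static feedback, provided the error that drives it is initially nonzero and approaches zero (Theorem 2). For a fixed system and compact operating region, only finitely many frequency resonances must be avoided (Theorem 3).
3. For the plant in [5], with an identifiable analytic regressor and a bounded analytic exosystem, finite excitation need not be assumed. It holds from every nonzero initial tracking error with the new feedback (Theorem 4), and for almost all gains and initial conditions with the original controller (Theorem 5).

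Repeated differentiation of a constraint is borrowed from the zero dynamics algorithm [18] and from [13], and dimension counting for identifiability appears in [19]. The additional observation is that a constraint on the input lets $n$ states determine the input and its derivatives, whereas the derivatives of a sufficiently rich multisine fill a set of larger dimension. The resulting excitation levels are positive but are not computed explicitly.

## II. Control Objective

Consider a plant and controller
$$\dot x=f(x,u),\qquad \dot\zeta=h(x,\zeta,u),\qquad u=\gamma(x,\zeta)+w,\tag{1}$$
where $x\in\mathbb R^n$, $\zeta\in\mathbb R^{n_c}$, $u,w\in\mathbb R^l$, and $f,h,\gamma$ are smooth ($C^\infty$). Open-loop operation and static feedback correspond to $n_c=0$. With $z\triangleq(x,\zeta)$ and $d\triangleq n+n_c$, (1) takes the form
$$\dot z=F(z,w).\tag{2}$$
Let $Y(x,u)$ be a regressor with $m$ columns. It is *exciting* on an interval $I$ if $\int_IY^TY\,dt$ is positive definite. It is PE if, for some $T_0>0$,
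$$\inf_{t\ge0}\ \lambda_{\min}\Big\{\int_t^{t+T_0}Y^TY\,d\tau\Big\}>0.\tag{3}$$
The first objective is to select $w$, without knowledge of $f$ or $Y$, so that these properties hold.

A *multisine* is a function $\kappa:\mathbb R\to\mathbb R^l$ whose components are finite sums
$$\kappa_i(s)=\sum_j a_{ij}\sin(\omega_{ij}s+\phi_{ij}),$$
with nonzero amplitudes and distinct positive frequencies. Let $\Lambda_i$ be the span over $\mathbb Q$ of the frequencies in channel $i$. The multisine is **$r$-rich** if $\dim\Lambda_i\ge r$ for every $i$ and the sum $\Lambda_1+\dots+\Lambda_l$ is direct. For example, the square roots of $lr$ distinct primes may be used, $r$ to a channel, with arbitrary nonzero amplitudes and arbitrary phases.

Two designs are considered. One is the probing signal $w=\kappa(t)$. The other is the static feedback $w=\psi(e)$, where $e$ is a measured error and
$$\psi(e)\triangleq\|e\|\,\kappa(\log\|e\|),\qquad\psi(0)\triangleq0.\tag{4}$$
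This function is globally Lipschitz and real analytic away from the origin. It satisfies $\|\psi(e)\|\le\bar\kappa\|e\|$, where $\bar\kappa\triangleq\sup\|\kappa\|$ can be made arbitrarily small.

The second objective is tracking and parameter convergence for the plant of [5],
$$\dot x=Y(x,t)\theta+u,\tag{5}$$
where $u\in\mathbb R^n$ and $\theta\in\mathbb R^m$ is unknown. Given a desired trajectory $x_d$, let $e\triangleq x-x_d$ and $\tilde\theta\triangleq\theta-\hat\theta$. The controller and update law are
$$u=\dot x_d-Y\hat\theta-Ke+\psi(e),\tag{6}$$
$$\dot{\hat\theta}=\Gamma Y^Te+k_{CL}\Gamma\sum_{i=1}^N\mathcal Y(t_i)^T\big(x(t_i)-x(t_i-\Delta t)-\mathcal U(t_i)-\mathcal Y(t_i)\hat\theta\big).\tag{7}$$
Here $K$ and $\Gamma$ are symmetric positive definite, $k_{CL},\Delta t>0$, and $\mathcal Y(t)$ and $\mathcal U(t)$ are the integrals of $Y$ and $u$ over $[t-\Delta t,t]$. Apart from the term $\psi(e)$, these are the laws of [5].

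The times $t_i$ are selected as follows, starting from an empty list. Let $S\triangleq\sum_i\mathcal Y(t_i)^T\mathcal Y(t_i)$, and let $\Pi$ be the orthogonal projector onto $\ker S$. At the end of each interval $[\Delta t+j,\Delta t+j+1]$, $j=0,1,\dots$, a maximizer of $\|\mathcal Y(t)\Pi\|$ over that interval is recorded if the maximum is positive. Each record raises the rank of $S$, so $N\le m$. The sum in (7) is switched on at the first time $T$ at which $S$ is nonsingular. The finite excitation assumption of [5] is then the statement that $T<\infty$.

## III. Excitation Analysis

Throughout, analytic means real analytic. For a function $G(z,w)$, let $DG\triangleq\frac{\partial G}{\partial z}F$ and $\partial_iG\triangleq\frac{\partial G}{\partial w_i}$. Along solutions of (2),
$$\tfrac{d}{dt}G=DG+\sum_{i=1}^l\dot w_i\,\partial_iG.\tag{8}$$
A *descendant* of $g(z,w)$ of length $\ell\ge0$ is a function obtained from a component of $g$ by $\ell$ applications of $D,\partial_1,\dots,\partial_l$, in any order.

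**Assumption 1.** The Lie algebra generated by the vector fields $f\cdot\partial_x,\partial_{u_1},\dots,\partial_{u_l}$ spans $\mathbb R^{n+l}$ at every point. The regressor is analytic on $\mathbb R^{n+l}$, and $Y(\cdot,\cdot)v\equiv0$ only for $v=0$.

For control-affine plants, the first part is the usual accessibility rank condition. The second part is necessary for excitation.

Standard properties of globally subanalytic sets, called *definable* below, will be used [20]. The class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes in their domains. It is closed under finite Boolean operations, products, and projections, so closures and derivatives are definable. Moreover:

- **(D1)** A definable set $A\subset\mathbb R^k$ is a finite union of $C^1$ manifolds, and it has empty interior exactly when $\dim A<k$.
- **(D2)** Definable maps do not raise dimension. If a projection of $A$ has dimension at most $a$ and its fibers have dimension at most $b$, then $\dim A\le a+b$.
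- **(D3)** If $A\ne\emptyset$, then $\dim(\bar A\setminus A)<\dim A$.
- **(D4)** A definable family of nonempty sets has a definable selection.

Write $\kappa(s)=U(\phi+\omega s)$, where $U_i(\varphi)\triangleq\sum_ja_{ij}\sin\varphi_{ij}$ is defined on the torus of phases. Let $L\triangleq\omega\cdot\partial_\varphi$ and $J\triangleq(U,LU,\dots,L^{r-1}U)$, so that
$$J(\phi+\omega s)=\big(\kappa(s),\kappa'(s),\dots,\kappa^{(r-1)}(s)\big)\in\mathbb R^{lr}.$$
By Kronecker's theorem, the closure $H$ of $\{\phi+\omega s\}$ is a translate of a subtorus, and every half-orbit in $H$ is dense in $H$.

**Lemma 1.** *If $\kappa$ is $r$-rich, then $J:H\to\mathbb R^{lr}$ is a submersion outside a closed null subset of $H$. The same holds on the whole phase torus whenever each channel has at least $r$ sinusoids.*

*Proof:* In either case the domain is a product, over the channels, of $L$-invariant translated tori of dimension at least $r$. It therefore suffices to treat one channel, with domain $H$.

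Since $L^{2k}U=\sum_ja_j(-\omega_j^2)^k\sin\varphi_j$, the Vandermonde determinant shows that the span of the $L^kU$ contains every $\sin\varphi_j$, and hence every $\cos\varphi_j$. Thus the differentials $dL^kU$ span each cotangent space of $H$.

Let $k$ be the first index such that $dU,\dots,dL^kU$ are dependent everywhere on $H$. On a nonempty open set, $dL^kU$ is a smooth combination of its predecessors. Taking Lie derivatives along $L$ shows that all later differentials are combinations of the same $k$ forms there. Hence $k=\dim H\ge r$. The analytic map $J$ has full rank at one point, and therefore outside a closed null set. ∎

**Lemma 2.** *Under Assumption 1, if all descendants of $g=Y(x,\gamma(z)+w)v$ vanish at one point, then $v=0$.*

*Proof:* The ideal of smooth functions generated by the descendants is invariant under $D$ and the $\partial_i$, and its members vanish at the given point. On functions of $(x,u)$, the operator $\partial_i$ acts as $\partial_{u_i}$, and $D-\sum_i(D\gamma_i)\partial_i$ acts as $f\cdot\partial_x$. Hence all iterated derivatives of $Yv$ along these vector fields and their brackets vanish at the point. The brackets contain a local frame, so all partial derivatives of $Yv$ vanish there. By analyticity, $Yv\equiv0$. ∎

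**Theorem 1.** *Let Assumption 1 hold, and let $w=\kappa(t)$ be $(d+1)$-rich. If $Y$ does not depend on $u$, then $d$-rich suffices.*

*(a) The regressor is PE along every bounded solution of (1). If $f,h,\gamma$ are analytic, then (3) holds for every $T_0>0$. Components of $\zeta$ whose derivatives tend to zero along the solution may be omitted from the count $d$.*

*(b) Conversely, let $\kappa$ be a scalar multisine that is not $(n+1)$-rich. For every controllable Hurwitz linear plant of order $n$ with $u=\kappa(t)$, some nonzero polynomial $Y(x,u)$ tends to zero along all solutions. If $\kappa$ is not $n$-rich, then $Y$ can be taken independent of $u$.*

*Proof:* (a) Let $r$ be the assumed order of richness, and regard $(z,\varphi)$, with $\dot\varphi=\omega$, as the state of an autonomous system. If PE fails, there are times $t_j$ and unit vectors $v_j$ with $\int_{t_j}^{t_j+j}\|Yv_j\|^2dt<1/j$. A convergent subsequence of $(z(t_j),\varphi(t_j),v_j)$ yields a unit vector $v$ and a solution, contained in the closure of the original orbit, along which $g\triangleq Yv$ vanishes on $[0,\infty)$. In the analytic case, failure of (3) for a single $T_0$ gives vanishing on $[0,T_0]$, and hence again on $[0,\infty)$.

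The positive limit set of this solution contains a compact minimal invariant set $M$. This set lies in the positive limit set of the original solution and projects onto $H$, and $g=0$ on $M$. The omitted components of $\zeta$ have zero derivative on $M$, so they are constant on $M$ by minimality. If $Y=Y(x)$, then $x$ is also confined to the zero set of the nonzero analytic function $Yv$. In every case, the $z$-projection of $M$ lies in a definable set $Z$ with $\dim Z\le r-1$.

Let $G(z,w)$ be smooth and vanish on $M$, where $w=U(\varphi)$. Suppose that some $\partial_iG$, say $\partial_1G$, is nonzero at a point of $M$, and write $\bar w\triangleq(w_2,\dots,w_l)$. On a nonempty relatively open set $M'\subset M$, the implicit function theorem expresses $w_1$ as a smooth function of $(z,\bar w)$. Differentiating this relation $r-1$ times along the flow, and substituting (2) and the earlier relations each time, expresses $J(\varphi)$ on $M'$ as a smooth function of
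$$(z,\bar w,\dots,\bar w^{(r-1)})\in Z\times\mathbb R^{(l-1)r}.$$
This set has dimension at most $lr-1$, so its image is null in $\mathbb R^{lr}$. By Lemma 1, the projection of $M'$ is null in $H$. However, by minimality and compactness, finitely many time shifts of $M'$ cover $M$. Finitely many translates of a null set would then cover $H$, which is impossible.

Thus every $\partial_iG$ vanishes on $M$, and by (8) so does $DG$. By induction, all descendants of $g$ vanish on $M$. Lemma 2 gives $v=0$, a contradiction.

(b) The frequencies generate a free abelian group of rank $\rho\le n$. The $n+1$ components of the steady-state response $(x,u)$ are Laurent polynomials in $\rho$ complex exponentials, so they satisfy a nonzero polynomial relation. Its real or imaginary part is the required $Y$, since all solutions converge to the steady state. If $\rho\le n-1$, the same argument applies to $x$ alone. ∎

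*Remark 1.* Suppose that (1) is analytic and $w=\alpha\kappa(t)$, with $\kappa$ and $Y$ as in Theorem 1(a) and no components omitted from $d$. Suppose also that all solutions starting in a closed ball $B$ are bounded, for all phases and all $\alpha\in[0,1]$. The integral $\int_0^{T_0}\|Yv\|^2dt$ is analytic in $(z(0),\phi,v,\alpha)$, and for unit $v$ it vanishes only if $\alpha=0$. Łojasiewicz's inequality [21] states that continuous subanalytic functions on a compact subanalytic set with $g_1^{-1}(0)\subset g_2^{-1}(0)$ satisfy $|g_1|\ge c_0|g_2|^\nu$ for some $c_0,\nu>0$. Hence the excitation level is at least $c_0\alpha^\nu$ on every window starting in $B$. By Gronwall's inequality, a quarter of this level survives any additive disturbance smaller than a fixed multiple of $\alpha^{\nu/2}$.

A decaying transient cannot be analyzed through its limit set, on which the regressor may vanish. The next result uses (D3) instead, and it does not require accessibility.

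**Theorem 2.** *Let $F$ and $g$ be analytic on $\Omega\times\mathbb R^l$, with $\Omega$ open, and let $e$ be an analytic vector function on $\Omega$. Let $Z\subset\Omega$ be compact and definable, and let $\kappa$ be $r$-rich with $r>\dim Z$. Let $z:[t_0,t_1)\to Z$ solve (2), where either*

*(P) $w=\kappa(t)$ and $t_1=\infty$, or*

*(F) $w=\psi(e(z))$, $e(z(t))\ne0$ on $[t_0,t_1)$, and $\liminf_{t\to t_1}\|e(z(t))\|=0$, with $t_1\le\infty$.*

*If $g(z(t),w(t))=0$ on an interval of positive length, then all descendants of $g$ vanish along the solution. Consequently, $g$ vanishes along the response from $z(t_0)$ to every analytic input.*

*Proof:* The solution is analytic in $t$, so $g$ vanishes on all of $[t_0,t_1)$. By (8) and induction, it suffices to show that if an analytic function $G$ vanishes along the solution, then so does each $\partial_iG$. Suppose that, say, $\partial_1G$ does not.

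In both cases, $w=b(z)\xi$ with $\xi=\kappa(s)$ and $\dot s=c(z,\xi)$. In case (P), $s=t$ and $b=c=1$. In case (F),
$$s=\log\|e\|,\qquad b=\|e\|,\qquad c=\|e\|^{-2}e^T\frac{\partial e}{\partial z}F(z,b\xi).$$
The range of $s$ contains a half-line. Let $\tilde G(z,\xi)\triangleq G(z,b(z)\xi)$, and let $O$ be the open set on which $b$, $c$, and $\partial\tilde G/\partial\xi_1$ are nonzero. By analyticity, $(z,\xi)\in O$ except at isolated times.

Near any other time, $s$ can be used as the independent variable, with $z'=F/c$. Write $\bar\xi\triangleq(\xi_2,\dots,\xi_l)$. Differentiating $\tilde G=0$ yields
$$\xi_1'=-\Big(\frac{\partial\tilde G}{\partial\xi_1}\Big)^{-1}\Big(\frac{\partial\tilde G}{\partial z}\frac Fc+\frac{\partial\tilde G}{\partial\bar\xi}\bar\xi'\Big).$$
Repeated differentiation and substitution give
$$\xi_1^{(k)}=R_k\big(z,\xi,\bar\xi',\dots,\bar\xi^{(k)}\big),\qquad1\le k\le r-1,\tag{9}$$
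where the functions $R_k$ do not depend on the time considered.

Let $W$ be a compact box containing the range of $\kappa$, and define
$$A\triangleq\{(z,\xi)\in(Z\times W)\cap O:\ \tilde G(z,\xi)=0\}.$$
Each fiber of $A$ over $Z$ lies in a hypersurface of $\mathbb R^l$, so $\dim A\le(r-1)+(l-1)$. For $(z,\xi)\in A$, the $R_k$ are built from analytic functions on compact sets by composition, arithmetic operations, and a square root. They are therefore definable, although possibly unbounded. By (9), $J(\phi+\omega s)$ belongs to the image $\Sigma$ of $A\times\mathbb R^{(l-1)(r-1)}$ under a definable map. From (D2) and (D3),
$$\dim\bar\Sigma\le(r-1)+(l-1)+(l-1)(r-1)=lr-1.\tag{10}$$
By continuity, $J(\phi+\omega s)\in\bar\Sigma$ at the isolated times as well, and thus for all $s$ in a half-line. Hence $J(H)\subset\bar\Sigma$. By Lemma 1, $J(H)$ has nonempty interior, which contradicts (10).

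Finally, if $G$ is a descendant, then all derivatives of $G(z(t_0),\cdot)$ vanish at $w(t_0)$, so $G(z(t_0),\cdot)\equiv0$. Along the response to any analytic input, (8) shows that all time derivatives of $g$ vanish at $t_0$. Hence $g$ vanishes along that response. ∎

**Corollary 1.** *Let (1) be analytic and satisfy Assumption 1. Let $w=\psi(e(z))$, with $e$ analytic and $\kappa$ $(d+1)$-rich. Along every bounded solution with $e\to0$, the regressor is exciting on every interval of positive length on which $e\not\equiv0$.*

*Proof:* Suppose that $Yv=0$ on the interval. Choose an interior time $t_0$ with $e\neq0$, and let $t_1$ be the next zero of $e$, or $\infty$ if there is none. Theorem 2 and Lemma 2 give $v=0$. ∎

The next consequence requires neither state measurement nor a parametrization.

**Corollary 2.** *Suppose that two initialized analytic systems of order at most $n$, with analytic output maps, have bounded state responses to the same $(2n+1)$-rich multisine. If their outputs agree on an interval of positive length, then their outputs agree for every continuous input, as long as both responses exist.*

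*Proof:* Apply Theorem 2 to the product system, with $g$ the difference of the outputs. Continuous inputs follow by polynomial approximation. ∎

Boundedness cannot be removed from Theorems 1 and 2. This is shown by $\dot z=1$, $z(0)=0$, $g=w-\kappa(z)$, an example of the type used in [15]. Exact rational independence, on the other hand, can be relaxed once the system is fixed.

**Theorem 3.** *In the setting of Theorem 2, let $F,g,e$ also depend analytically on a constant vector $p$ in a compact box. Fix $r>\dim Z$ and $\bar a>0$. There is an integer $Q$ such that the conclusion of Theorem 2 holds for every $p$ and every multisine with exactly $r$ sinusoids per channel, $|a_{ij}|\le\bar a$, and*
$$k\cdot\omega\ne0\qquad\forall k\in\mathbb Z^{lr}\ \text{with}\ 0<\|k\|_\infty\le Q.\tag{11}$$

*Proof:* The ring of germs of analytic functions along a compact box is Noetherian [22]. Cover the compact range of $(z,w,p)$ by finitely many boxes. There is then an $\ell$ such that, at any point of that range, vanishing of the descendants of length at most $\ell$ implies vanishing of all descendants. The induction in Theorem 2 is therefore needed for only finitely many functions $G$. If one of its steps fails, then $J(\phi+\omega s)\in\Sigma_p$ on a half-line, where $\Sigma_p$ is the union of the corresponding finitely many sets $\bar\Sigma$. The sets $\Sigma_p$ form a definable family, and each has empty interior.

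Let $C\triangleq[0,2\pi]^{lr}$ and $\mathcal E\triangleq\{\varphi\in C:J(\varphi)\in\Sigma_p\}$. These sets form a definable family indexed by $p$, the amplitudes, and the distinct positive frequencies. By Lemma 1, each has empty interior.

There is an $\varepsilon>0$ such that every $\mathcal E$ misses some ball of radius $\varepsilon$ contained in $C$. Otherwise, (D4) would select, for each small $\varepsilon>0$, a member $\mathcal E_\varepsilon$ meeting every such ball. The set $A'\triangleq\{(\varepsilon,\varphi):\varphi\in\mathcal E_\varepsilon\}$ would have dimension at most $lr$, while $\overline{A'}\setminus A'$ would contain $\{0\}\times C$. This contradicts (D3).

By uniform approximation, there is a real trigonometric polynomial with positive mean that is negative outside the ball of radius $\varepsilon$ about the origin of the torus. Let $Q$ bound its degree in each variable. Under (11), the average of any translate of this polynomial along a half-orbit $\phi+\omega s$ equals its mean. Hence every half-orbit enters every ball of radius $\varepsilon$, and none can remain in $\mathcal E$. ∎

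In particular, consider an analytic loop (1) satisfying Assumption 1. Take $p=v$, $r=d+1$, and $Z$ a closed ball. The first limiting argument in the proof of Theorem 1, followed by Theorem 3 and Lemma 2, shows that (11) gives (3) for every $T_0>0$ and every solution that stays in $Z$. Periodic probing is thus possible, since the frequencies $\omega_0(Q+1)^j$, $j=1,\dots,lr$, with $\omega_0>0$, satisfy (11).

## IV. Stability Analysis

To analyze (5)–(7), let $\eta\triangleq[e^T\ \tilde\theta^T]^T$, $\beta_1\triangleq\frac12\min\{1,\lambda_{\min}\{\Gamma^{-1}\}\}$, and $\beta_2\triangleq\frac12\max\{1,\lambda_{\max}\{\Gamma^{-1}\}\}$.

**Assumption 2.** There are analytic maps $\sigma,\bar Y,\bar x_d$ and a bounded solution $\chi:[0,\infty)\to\mathbb R^{n_e}$ of $\dot\chi=\sigma(\chi)$ such that $Y(x,t)=\bar Y(x,\chi(t))$ and $x_d(t)=\bar x_d(\chi(t))$.

**Assumption 3.** There is no $v\ne0$ for which $Y(x,t)v$ is independent of $x$ and is $\Delta t$-periodic with zero mean.

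Assumption 2 includes constant set points. Assumption 3 is an identifiability condition that is necessary under any controller, since such a $v$ satisfies $\mathcal Y(t)v=0$ along every trajectory. For a time-invariant regressor, it reduces to linear independence of the columns. Neither assumption involves the closed-loop solution.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and let $\kappa:\mathbb R\to\mathbb R^n$ be $(n+m+n_e+2)$-rich with $k_0\triangleq\lambda_{\min}\{K\}-\bar\kappa>0$. For every $\theta$ and every solution of (5)–(7) with $e\not\equiv0$, in particular whenever $e(0)\ne0$, the time $T$ is finite and*
$$\|\eta(t)\|\le\sqrt{\beta_2/\beta_1}\,\|\eta(0)\|\exp\big(-\lambda_1(t-T)\big),\qquad\forall t\ge0,\tag{12}$$
*where $\lambda_1\triangleq\min\{k_0,\,k_{CL}\lambda_{\min}\{S(T)\}\}/(2\beta_2)>0$. Both $T$ and $\lambda_1$ depend on the initial condition.*

*Proof:* Let $V\triangleq\frac12e^Te+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta$. For $t<T$, the closed loop is
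$$\dot e=-Ke+Y\tilde\theta+w,\qquad\dot{\tilde\theta}=-\Gamma Y^Te,\tag{13}$$
with $w=\psi(e)$. Hence $\dot V\le-k_0\|e\|^2$, and $\eta$ is bounded.

Suppose that $T=\infty$. Then $\dot e$ is bounded, and Barbalat's lemma gives $e\to0$. Moreover, $e$ does not vanish on a half-line. If it did, $\tilde\theta$ would equal a constant $\tilde\theta_*$ there, and $Y(x_d(t),t)\tilde\theta_*$ would vanish there, hence for all $t\ge0$ by analyticity. Then $(0,\tilde\theta_*)$ would solve (13) on $[0,\infty)$, and uniqueness would give $e\equiv0$.

The matrix $S$ is eventually constant and singular. By the recording rule, a nonzero $v\in\ker S$ satisfies $\mathcal Y(t)v=0$ for all large $t$. Differentiation shows that, for large $t$,
$$Y(x(t),t)v=P(t),\tag{14}$$
where $P$ is $\Delta t$-periodic with zero mean. Along a subsequence of integers $j$, the functions $\chi(\cdot+j\Delta t)$ converge to a solution $\chi_*$ of the exosystem. Since $e\to0$, (14) gives $P(t)=\bar Y(\bar x_d(\chi_*(t)),\chi_*(t))v$. Thus $P$ is analytic.

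Append the oscillator $o(t)\triangleq(\cos(2\pi t/\Delta t),\sin(2\pi t/\Delta t))$, and regard $P$ as an analytic function of the angle of $o\in\mathbb R^2\setminus\{0\}$. The state $z\triangleq(e,\tilde\theta,\chi,o)$ obeys an analytic system with input $w$. It remains in the product of a box and a circle, which has dimension $n+m+n_e+1$.

Choose a large $t_0$ with $e(t_0)\ne0$, and let $t_1$ be the next zero of $e$, or $\infty$ if there is none. By case (F) of Theorem 2, $g\triangleq Yv-P$ vanishes along the response from $z(t_0)$ to every analytic input. Every line $e(t)=e(t_0)+(t-t_0)a$ arises from such a response: the second equation in (13) determines $\tilde\theta$, and the first determines $w$. Therefore $Y(x,t)v=P(t)$ for all $x$ and all $t>t_0$, and by analyticity for all $t\ge0$. This contradicts Assumption 3, so $T<\infty$.

The remaining step is the Lyapunov argument of [5]. Integrating (5) shows that the sum in (7) equals $S\tilde\theta$. For $t\ge T$,
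$$\dot V\le-k_0\|e\|^2-k_{CL}\tilde\theta^TS\tilde\theta\le-2\lambda_1V.$$
Since $V$ is nonincreasing on $[0,T]$, (12) follows. ∎

No bound on $T$ and $1/\lambda_1$ can be uniform in general. If $Y(x_d(t),t)v\equiv0$, then $(e,\tilde\theta)=(0,v)$ is an equilibrium, and nearby solutions collect arbitrarily little information.

**Theorem 5.** *Let Assumptions 2 and 3 hold, and let $\psi=0$, as in [5]. For Lebesgue almost every triple $(K,\Gamma,\eta(0))$, $T\le\Delta t+m$ and (12) holds with $k_0=\lambda_{\min}\{K\}$.*

*Proof:* Along solutions of (13) with $w=0$, define
$$\delta(K,\Gamma,\eta(0))\triangleq\det\int_{\Delta t}^{\Delta t+1}\mathcal Y^T\mathcal Y\,dt.$$
If $\delta\ne0$, then by analyticity in $t$, no function $\mathcal Yv$ with $v\ne0$ vanishes on an interval. Each recording interval then raises the rank of $S$ until it is full, and (12) follows as before. Since $\delta$ is analytic on a connected open set, it suffices to show that $\delta\not\equiv0$. By continuity, this may be checked at $\Gamma=0$ and $\tilde\theta(0)=0$, where $e(t)=\exp(-Kt)e(0)$.

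Let $V_0$ be the subspace of those $v$ for which $Y(x,t)v$ is independent of $x$ and $\Delta t$-periodic. If $V_0=\mathbb R^m$, then Assumption 3 gives $\delta\ne0$ directly. Otherwise, for $\mu,a\in\mathbb R^n$, define
$$E(\mu,a,\tau)\triangleq Y\big(x_d(\tau+\Delta t)+\operatorname{diag}(\mu)a,\ \tau+\Delta t\big)-Y\big(x_d(\tau)+a,\ \tau\big).$$
This matrix annihilates $V_0$, and $E(0,\cdot,\cdot)v\equiv0$ only if $v\in V_0$. Hence there are $\tau_1,\dots,\tau_m>0$ for which the analytic function
$$\Phi(\mu,a_1,\dots,a_m)\triangleq\det\Big(\sum_{i=1}^mE(\mu,a_i,\tau_i)^TE(\mu,a_i,\tau_i)\Big|_{V_0^\perp}\Big)$$
is not identically zero. Perturb the $\tau_i$ slightly, and choose $k_1,\dots,k_n>0$, so that the numbers $k_j\Delta t$ and $k_j\tau_i$ are rationally independent.

Take $K=\lambda\operatorname{diag}(k_j)$ and $e(0)=(1,\dots,1)^T$, and evaluate $\Phi$ at $\mu_j=\exp(-\lambda k_j\Delta t)$ and $a_i=e(\tau_i)$. Distinct monomials in the Taylor series of $\Phi$ at zero decay at distinct exponential rates as $\lambda\to\infty$. The slowest nonzero term dominates, so $\Phi\ne0$ for large $\lambda$. Since $E(\mu,e(\tau),\tau)=\dot{\mathcal Y}(\tau+\Delta t)$, the identity $\mathcal Yv\equiv0$ forces $v\in V_0$. Assumption 3 then gives $v=0$, so $\delta\ne0$. ∎

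*Remark 2.* For $n\ge3$, the lack of analyticity of (4) at the origin is essential to Theorem 4. Replace $-Ke+\psi(e)$ by any analytic vector field with a globally asymptotically stable origin and a Hurwitz linearization, and let $X_t$ be its flow. Let $\lambda$ be an eigenvalue of largest real part, with left eigenvector $q$. The classical eigenfunction (cf. [23])
$$\Xi(e)\triangleq\lim_{t\to\infty}\exp(-\lambda t)\,q^TX_t(e)$$
is a uniform limit on a complex neighborhood of zero, because the time derivative of this expression is $O(\exp(-t\operatorname{Re}\lambda)\|X_t(e)\|^2)$. It extends analytically to $\mathbb R^n$ through $\Xi\circ X_t=\exp(\lambda t)\Xi$. Its zero set is invariant and has codimension at most two near the origin. Take $x_d=0$, $m=1$, and $Y=|\Xi(x)|^2(1,0,\dots,0)^T$. Then Assumptions 2 and 3 hold, but the nonzero solutions in that zero set never excite $Y$.

## V. Examples

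First, consider the Duffing oscillator
$$\ddot y=-\theta_1\dot y-\theta_2y-\theta_3y^3+u,\qquad\theta_1,\theta_3>0,$$
which satisfies the accessibility rank condition. The radially unbounded function
$$\tfrac12\dot y^2+\tfrac{\theta_1}2y\dot y+\big(\tfrac{\theta_1^2}4+\tfrac{\theta_2}2\big)y^2+\tfrac{\theta_3}4y^4$$
has derivative $-\frac{\theta_1}2(\dot y^2+\theta_2y^2+\theta_3y^4)+(\dot y+\frac{\theta_1}2y)u$, so bounded inputs give bounded solutions. By Theorem 1, the input $u=\sin t+\sin\sqrt2\,t$ makes every finite, linearly independent family of analytic functions of $(y,\dot y)$ PE. The family may contain any number of monomials or Gaussians with distinct centers. The conclusion holds for all such parameters and all initial conditions, whether or not the response is chaotic.

Second, consider the regressor simulated in [5],
$$Y(x,t)=\begin{bmatrix}x_1^2&\sin x_2&0&0\\0&x_2\sin t&x_1&x_1x_2\end{bmatrix},$$
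with the set point $x_d=0$. Since $Y(0,t)=0$, no convergent solution is PE. Assumption 2 holds with $n_e=2$. Assumption 3 holds because $Yv$ is independent of $x$ only for $v=0$.

With $\psi=0$ and diagonal gains, a solution with $x_2(0)=0$ and $\tilde\theta_3(0)=0$ keeps $x_2\equiv0$, so $\theta_2$ and $\theta_4$ are never learned. Now include (4), with ten rationally independent sinusoids per channel and $\bar\kappa<\lambda_{\min}\{K\}$. By Theorem 4, the state and all four parameter errors converge exponentially for every $x(0)\ne0$, every $\hat\theta(0)$, and every $\Delta t>0$.

## VI. Conclusion

Excitation of nonlinear systems was derived from conditions on the model class and the design. Along bounded solutions of smooth plants satisfying the accessibility rank condition, the number of rationally independent sinusoids needed for PE of linearly independent analytic regressors is set by the order of the system, regardless of the number of parameters. For analytic systems, a decaying error can take the place of time. Under Assumptions 2 and 3, this removes the finite excitation hypothesis from integral concurrent learning for every nonzero initial tracking error, using a term that is included in the Lyapunov analysis. Explicit bounds on the excitation level, which may be very small for large regressors, remain open.

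## References

[1] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, 1986.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

[4] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decis. Control*, 2010.

[5] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence without PE or state derivatives," arXiv:1512.03464, 2015.

[6] R. S. Johnson, A. Saoud, and R. G. Sanfelice, "Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty," arXiv:2611.38237, 2026.

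[7] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

[8] J.-S. Lin and I. Kanellakopoulos, "Nonlinearities enhance parameter convergence in output-feedback systems," *IEEE Trans. Autom. Control*, vol. 43, 1998; and "Nonlinearities enhance parameter convergence in strict feedback systems," *ibid.*, vol. 44, 1999.

[9] S. Dasgupta, Y. Shrivastava, and G. Krenzer, "Persistent excitation in bilinear systems," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[10] M. Gevers, A. S. Bazanella, D. F. Coutinho, and S. Dasgupta, "Identifiability and excitation of linearly parametrized rational systems," *Automatica*, vol. 63, 2016.

[11] A. Padoan, G. Scarciotti, and A. Astolfi, "A geometric characterization of the persistence of excitation condition for the solutions of autonomous systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

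[12] N. Musavi, Z. Guo, G. Dullerud, and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," in *Adv. Neural Inf. Process. Syst.*, 2024.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Syst. Theory*, vol. 12, 1979.

[14] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

[15] E. D. Sontag and Y. Wang, "Uniformly universal inputs," in *Analysis and Design of Nonlinear Control Systems*. Springer, 2008.

[16] I. Gustavsson, L. Ljung, and T. Söderström, "Identification of processes in closed loop: Identifiability and accuracy aspects," *Automatica*, vol. 13, 1977.

[17] L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "Avoiding observability singularities in output feedback bilinear systems," *SIAM J. Control Optim.*, vol. 59, 2021.

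[18] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[19] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[20] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996; and L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[21] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[22] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[23] Y. Lan and I. Mezić, "Linearization in the large of nonlinear systems and Koopman operator spectrum," *Physica D*, vol. 242, 2013.
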